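\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.65cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sset}{\mathcal S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\DeclareMathOperator{\tr}{tr}
\title{Stabilizability of Continuous-Time Linear Stochastic Systems\\ with Jumping or Diffusing Hidden Parameters:\\ Riccati Criteria and Their Limits}
\author{Claude}
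\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
We study mean-square stabilization of a linear system with nondegenerate additive noise whose coefficients are known functions of a hidden Markov process. The process is Feller, has a compact state space and satisfies a mixing condition; it may jump or diffuse at any speed. If the history of $(B,AB)$ determines the parameter, then stabilizability with the parameter observed, adaptive stabilizability, and stabilizability by a parameter-independent linear periodic state feedback are all equivalent to solvability of one Riccati equation. For an elliptic diffusion of any dimension, this hypothesis holds for every $A$ and generic $B$ with at least two entries. For noisy output measurements, under corresponding hypotheses, a stabilizing parameter-independent linear feedback exists if and only if the control and filter Riccati equations are both solvable. The state-feedback result fails if $(B,AB)$ is replaced by $(B,AB,A^2B)$. We give a six-mode system that is adaptively stabilizable but defeats every linear feedback, and a system with a diffusing coefficient that is stabilizable with the parameter observed but defeats every adaptive feedback.
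\end{abstract}

\section{Introduction}\label{sec:introduction}

The theory of feedback capability asks how much uncertainty can be overcome by the best of all causal controllers~\cite{Guo2020}. A basic test case is a linear plant whose coefficients move at random and cannot be measured. They may jump, as when a component fails, or drift continuously, as in the random-parameter models of adaptive control~\cite{MeynCaines1987}. Two questions arise. Can such a plant be stabilized whenever it could be with its coefficients in view? If so, must the controller be nonlinear, as an estimator followed by a gain update is?

With the parameter observed, the answer is given by Riccati equations. For a finite Markov chain these are coupled algebraic equations~\cite{FangLoparo2002,CostaFragosoTodorov2013}, and mode-dependent output feedback is also well understood~\cite{deFarias2000,CostaFragosoTodorov2013}. For general random coefficients, finite quadratic cost corresponds to solvability of a backward stochastic Riccati equation~\cite{GuatteriTessitore2008}.

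For a hidden finite chain, sufficient conditions were obtained by nonlinear filtering~\cite{CainesZhang1995,BercuDufourYin2009}. Xue and Guo~\cite{XueGuo2001} found an exact discrete-time criterion under an identifiability assumption, and it differs from the criterion for an observed chain. Recently, Z.~Guo~\cite{Guo2026} proved that the difference disappears in continuous time, provided the state is measured exactly and some common gain separates the trajectories of the modes. That theorem is our starting point. Its controller fits finitely many models on intervals where the parameter is probably constant. A diffusing parameter has no such intervals, and at each instant the drift displays only $n$ combinations of the coefficients.

The second question is known in the jump-system literature as mode-independent linear control. It has mainly been approached through sufficient matrix inequalities and nonconvex optimization~\cite{doVal2002,Vargas2013,Dolgov2016}. In deterministic adaptive control, Miller~\cite{Miller2003,Miller2006} showed that a linear periodic controller can evaluate polynomials in unknown plant coefficients by repeated probing. He applied this to time-varying minimum-phase plants and to compact sets of time-invariant plants, and we use his idea below. Simard, Nielsen and Miller~\cite{Simard2019} allowed fast variation together with unstable zero dynamics, for relative degree one and a single uncertain parameter, using a nonlinear controller. For worst-case time variation, an advantage of nonlinear over linear state feedback was found by Blanchini and Megretski~\cite{BlanchiniMegretski1999}.

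We consider both questions for a Feller parameter process on a compact space, under a mixing condition and with nondegenerate noise. There are three results. First, if the history of $(B,AB)$ determines the parameter, then hiding the parameter does not affect stabilizability, and a linear periodic controller suffices. No frozen model has to be controllable or even stabilizable. The hypothesis holds, for instance, when all entries of $A$ and $B$ are independent reflected Brownian motions, even with a single input. Second, when only a noisy output is measured, parameter-independent linear stabilizability is equivalent to solvability of two Riccati equations. Here the history of $CB$ must determine the parameter, or that of $(CB,CAB)$ if $C$ is constant, and the reversed process must also be Feller and mixing. To our knowledge this criterion is new even for finite chains. Third, two examples show that the next impulse-response coefficient $A^2B$ cannot play the same role. In one, every linear controller fails although an adaptive one succeeds. In the other, every adaptive controller fails. Thus the conclusion of~\cite{Guo2026} does not extend to all diffusing parameters, even if the frozen models have pairwise different transfer functions.

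Section~\ref{sec:model} fixes the model, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:conclusion} records what is left open. The appendices contain the auxiliary proofs.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The relations $\succ$ and $\succeq$ refer to the usual order on symmetric matrices. For $f,g\in\R^2$, $f\wedge g$ is their determinant. An unnumbered constant $c$ may change from line to line.

\section{Model and Preliminaries}\label{sec:model}

Let $\theta$ be a c\`adl\`ag Feller process on a compact metric space $\Sset$. Its law is known. Denote its transition probabilities by $p_t(\vartheta,\cdot)$, its semigroup on continuous functions by $\mathcal T_t$, and its generator by $\mathcal L$. These operators act entrywise on matrix functions. Such a process is almost surely continuous at each fixed time. The system is
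\begin{align}
 dx_t&=(A(\theta_t)x_t+B(\theta_t)u_t)\,dt+D\,dW_t,& x_0&=\xi,\label{eq:model}\\
 dy_t&=C(\theta_t)x_t\,dt+dV_t,& y_0&=0,\label{eq:output}
\end{align}
with $x_t\in\R^n$ and $u_t\in\R^m$. The matrix functions $A,B,C$ are known and continuous, and $W,V$ are standard Brownian motions. Put $\Sigma=DD^\top$ and $a=\max\|A\|$. The output $y$ is needed only for output feedback. When discussing state feedback, we take $C=I_n$ and $y_t=\int_0^tx_s\,ds$.

Let $(\mathcal G_t)$ be the augmented filtration of $(\theta,W,V)$. A \emph{control} is a $(\mathcal G_t)$-progressive process with $\E\int_0^T|u_t|^2dt<\infty$ for all $T$. The next two definitions follow~\cite{Guo2026}.

\begin{definition}
A feedback is a jointly measurable causal rule. It is \emph{admissible} if, from every initial pair $(\xi,\vartheta)$, the closed loop has a unique non-explosive strong solution and $u$ is a control. It is \emph{adaptive} if $u_t$ depends only on $t$ and $x_{[0,t]}$, and \emph{non-adaptive} if it may also depend on $\theta_{[0,t]}$.
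\end{definition}

\begin{definition}
An admissible feedback is \emph{stabilizing} if $\sup_{t\ge0}\E_{\xi,\vartheta}|x_t|^2<\infty$ for every initial pair. The system is adaptively, or non-adaptively, stabilizable if the corresponding class contains a stabilizing feedback.
\end{definition}

\begin{definition}\label{def:linear}
A \emph{linear state feedback} and a \emph{linear output feedback} are, respectively, laws
\begin{equation}\label{eq:linear}
 u_t=\int_{[0,t]}\mu_t(ds)\,x_s,\qquad u_t=\int_0^tk(t,s)\,dy_s.
\end{equation}
Here $\mu_t$ is a deterministic matrix measure, measurable in $t$, whose total variation is locally bounded in $t$, and $k$ is a deterministic, locally bounded Borel kernel. A \emph{periodic sampled linear feedback} is a law
\begin{equation}\label{eq:sampled}
 u_t=\sum_{l=1}^jG_{jl}\bar y_{iN+l}\quad\text{if }\lfloor t/h\rfloor=iN+j,\ 0\le j<N,
 \qquad \bar y_l=\frac{y_{lh}-y_{(l-1)h}}h,
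\end{equation}
with fixed $h>0$, integer $N$, and deterministic matrices $G_{jl}$.
\end{definition}

These laws do not use $\theta$. They lead to linear Volterra equations and are admissible. The classes~\eqref{eq:linear} allow time variation, delays and infinite memory, and they contain~\eqref{eq:sampled}.

\section{Main Results}\label{sec:results}

Three assumptions will be used.

\medskip\noindent\textbf{A1.} The processes $\theta,W,V$ are independent, and $\Sigma\succ0$.

\medskip\noindent\textbf{A2.} There is $H<\infty$ with $p_1(\vartheta,\cdot)\le Hp_1(\vartheta',\cdot)$ for all $\vartheta,\vartheta'\in\Sset$.

\medskip
By compactness, $\theta$ has an invariant law $\pi$. Integrating A2 against $\pi$ and using the Markov property gives
\begin{equation}\label{eq:harnack}
 H^{-1}\pi\le p_t(\vartheta,\cdot)\le H\pi,\qquad t\ge1,\quad\vartheta\in\Sset.
\end{equation}
Assumption A2 holds whenever $p_1$ has a positive continuous density. Examples are irreducible finite chains, smooth elliptic diffusions on closed connected manifolds, and reflected Brownian motions in boxes. It does not restrict their speed. Write $\Prob_\pi$ for the stationary law, and define a function on $\Sset$ by
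\[
 Y=\begin{cases}(CB,\,CAB)&\text{if $C$ is constant},\\ CB&\text{otherwise}.\end{cases}
\]
For state feedback, $Y=(B,AB)$.

\medskip\noindent\textbf{A3.} For every $t>0$, $\theta_t$ is $\Prob_\pi$-almost surely a measurable function of $(Y(\theta_s))_{0\le s\le t}$.

\medskip
This is a property of the model; the controller is not given $Y(\theta_s)$. Parts (b) and (c) of the next proposition, proved in Appendix~\ref{app:generic}, show that A3 can hold when the parameter has many more dimensions than $Y$.

\begin{proposition}\label{prop:generic}
Assumption A3 holds in each of the following cases.
\begin{enumerate}
\item[\textnormal{(a)}] The function $Y$ is injective.
\item[\textnormal{(b)}] The process $\theta$ is a smooth elliptic diffusion on a closed connected manifold, and two entries of $Y$ form a pair in a certain residual subset of $C^\infty(\Sset;\R^2)$ that depends only on $\mathcal L$. For state feedback with $nm\ge2$, this covers generic smooth $B$ and every continuous $A$.
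\item[\textnormal{(c)}] The state is measured, $\theta=(A,B)$, and the $n^2+nm$ entries are independent Brownian motions with positive variance rates, reflected in nondegenerate compact intervals.
\end{enumerate}
\end{proposition}

Consider the Riccati equation
\begin{equation}\label{eq:riccati}
 A^\top P+PA+\mathcal LP-PBB^\top P+I_n=0\qquad\text{on }\Sset.
\end{equation}
A \emph{positive solution} is a function with entries in the domain of $\mathcal L$ and with $P(\vartheta)\succ0$ everywhere. For a finite chain, $(\mathcal LP)_i=\sum_j\lambda_{ij}P_j$, and \eqref{eq:riccati} is the usual coupled system.

\begin{theorem}\label{thm:state}
Under A1--A3 with $Y=(B,AB)$, the following are equivalent:
\begin{enumerate}
\item[\textnormal{(i)}] Some adaptive feedback is stabilizing.
\item[\textnormal{(ii)}] Some non-adaptive feedback is stabilizing.
\item[\textnormal{(iii)}] Equation~\eqref{eq:riccati} has a positive solution.
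\item[\textnormal{(iv)}] Some periodic sampled linear state feedback is stabilizing.
\end{enumerate}
The feedback in \textnormal{(iv)} can be chosen so that, for some $c,\gamma>0$ and all initial pairs,
\begin{equation}\label{eq:bound}
 \E_{\xi,\vartheta}(|x_t|^2+|u_t|^2)\le c\,(e^{-\gamma t}|\xi|^2+1),\qquad t\ge0.
\end{equation}
\end{theorem}

Output feedback requires one more assumption.

\medskip\noindent\textbf{A4.} The right-continuous time reversal of the stationary process is a Feller process $\theta^*$ satisfying A2.

\medskip
This holds in all the examples listed after~\eqref{eq:harnack}. Let $\mathcal L^*$ be the generator of $\theta^*$; for a chain, $\lambda^*_{ij}=\pi_j\lambda_{ji}/\pi_i$. The filter Riccati equation is
\begin{equation}\label{eq:dual}
 AS+SA^\top+\mathcal L^*S-SC^\top CS+I_n=0\qquad\text{on }\Sset.
\end{equation}

\begin{theorem}\label{thm:output}
Under A1--A4, the following are equivalent for \eqref{eq:model}--\eqref{eq:output}:
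\begin{enumerate}
\item[\textnormal{(i)}] Some linear output feedback is stabilizing.
\item[\textnormal{(ii)}] Equations~\eqref{eq:riccati} and~\eqref{eq:dual} both have positive solutions.
\item[\textnormal{(iii)}] Some periodic sampled linear output feedback achieves~\eqref{eq:bound}.
\end{enumerate}
\end{theorem}

\begin{remark}
Neither necessity proof uses A3. If $C=I_n$, the dual system is fully actuated, so \eqref{eq:dual} is solvable by Lemma~\ref{lem:riccati}. Under A1--A4, therefore, noise in the state measurement does not change the criterion.
\end{remark}

One might expect that $Y$ could be enlarged to include all the coefficients $A^kB$. Already the next one is too many.

\begin{theorem}\label{thm:limits}
There are two systems with $n=5$ and $m=2$ such that A1 and A2 hold, the function $(B,AB,A^2B)$ is injective on $\Sset$, and \eqref{eq:riccati} has a positive solution, with the following properties.
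\begin{enumerate}
\item[\textnormal{(a)}] In the first, $\theta$ is a six-state chain. The system is adaptively stabilizable, but no linear state feedback is stabilizing.
\item[\textnormal{(b)}] In the second, $\Sset$ consists of two intervals and four points. The parameter jumps at rate one and moves on the intervals as a reflected Brownian motion. The system is non-adaptively stabilizable, but not adaptively stabilizable.
\end{enumerate}
\end{theorem}

\begin{remark}
The first system satisfies the assumptions of~\cite{Guo2026}. Hence that paper's theorem is not contained in Theorem~\ref{thm:state}, and its controller cannot in general be replaced by a linear one. We do not claim that A3 is necessary for a given system.
\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Auxiliary lemmas}

The first two lemmas are standard linear-quadratic facts; compare~\cite{FangLoparo2002,GuatteriTessitore2008}. Proofs for the present setting are in Appendix~\ref{app:lq}. Coefficients inside time integrals are evaluated at $\theta_t$.

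\begin{lemma}\label{lem:lq}
Let $G\succeq0$ be continuous on $\Sset$, let $\beta\ge0$ and $r>0$, and put $\mathcal R(\Pi)=A^\top\Pi+\Pi A-r^{-1}\Pi BB^\top\Pi+\beta I_n$. The equation
\begin{equation}\label{eq:mild}
 \Pi_t=\mathcal T_tG+\int_0^t\mathcal T_{t-s}\mathcal R(\Pi_s)\,ds
\end{equation}
has a unique continuous solution on $[0,\infty)\times\Sset$, and $\Pi_t\succeq0$. If $\theta,W,V$ are independent, then for every control and every $D$, including $D=0$,
\begin{multline}\label{eq:square}
 \E\Big[x_T^\top G(\theta_T)x_T+\int_0^T(\beta|x_t|^2+r|u_t|^2)dt\Big]\\
 =\xi^\top\Pi_T(\vartheta)\xi+\E\int_0^T\Big(r|u_t+r^{-1}B^\top\Pi_{T-t}x_t|^2+\tr(\Sigma\Pi_{T-t})\Big)dt.
\end{multline}
\end{lemma}

Thus $\xi^\top\Pi_T(\vartheta)\xi$ is the optimal noise-free cost.

\begin{lemma}\label{lem:riccati}
Assume A2, and take $G=0$ and $\beta=r=1$. The following are equivalent: \textnormal{(a)} equation~\eqref{eq:riccati} has a positive solution $P$; \textnormal{(b)} $\sup_{T,\vartheta}\|\Pi_T(\vartheta)\|<\infty$; \textnormal{(c)} $\sup_T\int\tr\Pi_T\,d\pi<\infty$. In that case $u=-B^\top Px$ is stabilizing, and the transition matrix $\Phi$ of $(A-BB^\top P)(\theta_t)$ satisfies $\sup_\vartheta\E_\vartheta\|\Phi(t,0)\|^2\le ce^{-\gamma t}$ for some $\gamma>0$.
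\end{lemma}

The next lemma removes the parameter from a controller. Its hypothesis is that the gain applied to a measurement depends on $\theta$ only between the time of measurement and the time of use. The use of polynomials and repeated probing goes back to Miller~\cite{Miller2003,Miller2006}. What we need in addition is an experiment that stays bounded on every parameter path as its duration tends to zero.

\begin{lemma}\label{lem:emulation}
Assume A3 and omit both noises. Let $T$ be an integer, and let $0=t_0<\dots<t_{N_0}=T$ be equally spaced. For $1\le l<j<N_0$, let $\kappa_{jl}$ be a bounded random matrix that is a function of $\theta_{[t_l,t_j]}$. Let $X$ be the random linear map $\xi\mapsto x_T$ produced by
\begin{equation}\label{eq:ideal}
 u_t=\sum_{1\le l<j}\kappa_{jl}\,(y_{t_l}-y_{t_{l-1}}),\qquad t_j\le t<t_{j+1}.
\end{equation}
Then $X$ is a limit in $L^2(\Prob_\pi)$ of the corresponding maps for laws~\eqref{eq:sampled} with $Nh=T$ and $1/h$ an integer.
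\end{lemma}

\begin{proof}
\textit{Step 1. Polynomial gains.}
By A3, stationarity, right continuity and almost sure continuity at fixed times, $\theta_{[t_l,t_j]}$ is almost surely a function of the values $Y(\theta_s)$ at rational $s\in(t_l,t_j)$. Hence $\kappa_{jl}$ is an $L^2$ limit of uniformly bounded continuous functions of finitely many of these values. Since $Y(\Sset)$ is compact, each such function is a uniform limit of polynomials. On bounded sets, $X$ is a Lipschitz function of the gains, uniformly in the path of $\theta$.

We may therefore assume that the gains are polynomials. Each component of~\eqref{eq:ideal} is then a fixed linear combination of products
\begin{equation}\label{eq:monomial}
 Y_{\nu_k}(\theta_{s_k})\cdots Y_{\nu_1}(\theta_{s_1})\,z,\qquad t_l<s_1\le\dots\le s_k<t_j,
\end{equation}
where the $s_i$ are rational, the $Y_\nu$ are entries of $Y$, and $z$ is a component of $y_{t_l}-y_{t_{l-1}}$.

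\medskip\noindent\textit{Step 2. One multiplication.}
Let $v\in\R^m$ be stored in the controller, and let $x^\circ$ be the current state. On six consecutive intervals of length $h$, apply the inputs
\[
 0,\quad0,\quad v/h,\quad0,\quad0,\quad-v/h.
\]
Call the six samples $\bar y_{(1)},\dots,\bar y_{(6)}$ and the final state $x^+$. Put
\[
 o_1=\bar y_{(4)}-\bar y_{(2)},\qquad
 o_2=\frac{\bar y_{(5)}-\bar y_{(4)}}h-\frac{\bar y_{(2)}-\bar y_{(1)}}h,
\]
where $o_2$ is used only if $C$ is constant. Since $\int|u|\,dt=2|v|$, the state is bounded by $c(|x^\circ|+|v|)$ during the experiment. For constant $C$, with $I_1$ the first interval,
\[
 \frac{\bar y_{(2)}-\bar y_{(1)}}h=\frac1{h^2}\int_{I_1}\int_t^{t+h}CA(\theta_r)x_r\,dr\,dt.
\]
This is a weighted average of $CAx$ over the first two intervals. The other quotient is the same average over the fourth and fifth. So the linear map $(x^\circ,v)\mapsto(x^+,o_1,o_2)$ is bounded uniformly in $h\le1$ and in the path of $\theta$.

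Suppose the experiment starts at time $s+O(h)$ and $\theta$ is continuous at $s$. As $h\to0$, the state tends to $x^\circ$ on the first two intervals and to $x^\circ+B(\theta_s)v$ on the fourth and fifth. Therefore
\begin{equation}\label{eq:query}
 x^+\to x^\circ,\qquad o_1\to(CB)(\theta_s)v,\qquad o_2\to(CAB)(\theta_s)v.
\end{equation}
Take $v$ to be a stored scalar times a coordinate vector, and read one component of $o_1$ or $o_2$. In the limit, this multiplies the scalar by any chosen entry of $Y(\theta_s)$ and leaves the state unchanged.

\medskip\noindent\textit{Step 3. The controller.}
Assign one experiment to each factor of each product~\eqref{eq:monomial}. Run the experiments belonging to a time $s$ consecutively from $s$, respecting the order of the factors. Each acts on $z$ or on the stored result for the preceding factor. Outside the experiments, apply~\eqref{eq:ideal} with the computed products.

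Take $1/h$ to be a large common multiple of the denominators of all the times involved. Then experiments do not overlap, and each result is ready before it is needed. Every input is a deterministic linear function of earlier samples, so the law has the form~\eqref{eq:sampled}.

The number of experiments does not depend on $h$, so their total duration is $O(h)$. The evolution of $x$, $y$ and the stored numbers is thus a composition of a fixed number of uniformly bounded linear maps. By~\eqref{eq:query}, each converges almost surely to the corresponding map for the exact evaluation of~\eqref{eq:ideal}. Bounded convergence finishes the proof.
\end{proof}

The last lemma is a standard consequence of Girsanov's theorem; see Appendix~\ref{app:girsanov}.

\begin{lemma}\label{lem:girsanov}
For $i=0,1$, let $dX^i_t=b^i_t(X^i)dt+dW^i_t$ on $[0,1]$, with the same deterministic initial point. Here $W^i$ is a standard Brownian motion, $b^i$ is a progressive path functional, and $\int_0^1|b^i_t(X^i)|^2dt<\infty$ almost surely. If $\int_0^1|b^1_t-b^0_t|^2dt\le M$ on a Borel set $\mathcal A$ of paths, then
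\[
 \Prob(X^1\in\mathcal A)\ge e^{-M}\,\Prob(X^0\in\mathcal A)^2.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:state}}

\begin{proof}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are inclusions of feedback classes.

\medskip\noindent\textbf{(ii)$\Rightarrow$(iii).}
We use only that, from one initial pair, some control gives $M_*=\sup_t\E|x_t|^2<\infty$. Let $\Pi^r$ solve~\eqref{eq:mild} with $G=I_n$ and $\beta=0$, and put $f_r(s)=\int\tr\Pi^r_s\,d\pi$. By~\eqref{eq:square} and~\eqref{eq:harnack},
\[
 M_*+r\,\E\int_0^T|u_t|^2dt\ \ge\ \frac{\lambda_{\min}(\Sigma)}H\int_0^{T-1}f_r(s)\,ds.
\]
Choose $T$ large, and then $r$ so small that the left side is at most $M_*+1$. This yields $s$ with $f_r(s)\le(2He^{2a})^{-1}$.

In the noise-free system, apply $u=0$ for one time unit and then the optimal feedback for horizon $s$. By~\eqref{eq:harnack}, from every initial pair,
\[
 \E\Big[|x_{s+1}|^2+r\int_0^{s+1}|u_t|^2dt\Big]\le He^{2a}f_r(s)|\xi|^2\le\tfrac12|\xi|^2.
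\]
Repeat this rule periodically. The Markov property and Gronwall's inequality give $\E\int_0^\infty(|x_t|^2+|u_t|^2)dt\le c|\xi|^2$, uniformly in $\vartheta$. Lemma~\ref{lem:riccati} yields (iii).

\medskip\noindent\textbf{(iii)$\Rightarrow$(iv).}
For later use, we allow a general $C$ and measurement noise. Assume that a continuous gain $L$ is given for which the transition matrix $\Phi_L$ of $(A-LC)(\theta_t)$ satisfies
\begin{equation}\label{eq:observer}
 \E_\pi\|\Phi_L(t,0)\|^2\le ce^{-\gamma t}\qquad\text{for some }\gamma>0.
\end{equation}
For $C=I_n$, the gain $L=(a+1)I_n$ has this property.

\medskip\noindent\textit{Step 1. A parameter-dependent contraction.}
Put $K=B^\top P$, omit the noises, and consider
\[
 \dot z=(A-BK-LC)z+LCx,\qquad z_0=0,\qquad u=-Kz.
\]
Then $x_t-z_t=\Phi_L(t,0)\xi$. With $\Phi$ as in Lemma~\ref{lem:riccati}, the map $\xi\mapsto x_T$ is
\[
 \Phi(T,0)+\int_0^T\Phi(T,s)(BK)(\theta_s)\Phi_L(s,0)\,ds.
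\]
Condition at time $s$ and use Minkowski's inequality. After decreasing $\gamma$ if necessary, the $L^2(\Prob_\pi)$ norm of this map is at most $c(1+T)e^{-\gamma T/2}$. Fix an integer $T$ for which it is less than $\varepsilon_0=(2e^a\sqrt H)^{-1}$.

\medskip\noindent\textit{Step 2. Removal of the parameter.}
If $\Phi_z$ is the transition matrix of $A-BK-LC$, the input is
\[
 u_t=\int_0^t\kappa(t,s)\,dy_s,\qquad\kappa(t,s)=-K(\theta_t)\Phi_z(t,s)L(\theta_s).
\]
The kernel $\kappa(t,s)$ is bounded for $s\le t\le T$ and depends only on $\theta_{[s,t]}$. Use~\eqref{eq:ideal} with $\kappa_{jl}=\kappa(t_j,t_l)$. A c\`adl\`ag path has countably many discontinuities, so as $N_0\to\infty$ the resulting step kernels converge boundedly to $\kappa$ at almost every $(t,s)$. By Gronwall's inequality, the maps $\xi\mapsto x_T$ converge boundedly on every path. Lemma~\ref{lem:emulation} now provides a deterministic sampled law on $[0,T]$ whose map $X_h$ satisfies $\E_\pi\|X_h\|^2\le\varepsilon_0^2$.

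\medskip\noindent\textit{Step 3. Periodic repetition with noise.}
Use the period $T'=T+1$. In each period, apply $u=0$ for one time unit and then run the law of Step~2 on the samples that follow. By~\eqref{eq:harnack}, the noise-free map $\Psi_k$ over the $k$th period satisfies
\[
 \E[\|\Psi_k\|^2\mid\mathcal G_{kT'}]\le e^{2a}H\varepsilon_0^2=\tfrac14.
\]
Let $\omega_k$ be the oscillation of $(W,V)$ over that period. The law has finitely many fixed gains. Linearity and Gronwall's inequality therefore give
\[
 |x_{(k+1)T'}-\Psi_kx_{kT'}|\le c\,\omega_k,\qquad
 \sup_{kT'\le t<(k+1)T'}(|x_t|+|u_t|)\le c\,(|x_{kT'}|+\omega_k).
\]
Hence $\|x_{(k+1)T'}\|_{L^2}\le\frac12\|x_{kT'}\|_{L^2}+c$, and~\eqref{eq:bound} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:output}}

\begin{proof}
The implication (iii)$\Rightarrow$(i) is immediate. Observe that~\eqref{eq:dual} is equation~\eqref{eq:riccati} for the dual data $(A^\top,C^\top,\theta^*)$.

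\medskip\noindent\textbf{(ii)$\Rightarrow$(iii).}
Take $L=SC^\top$. The function $s\mapsto\Phi_L(t,t-s)^\top$ is the fundamental matrix of $(A^\top-C^\top CS)(\theta_{t-s})$. Lemma~\ref{lem:riccati} for the dual data gives~\eqref{eq:observer}, and Steps~1--3 above apply.

\medskip\noindent\textbf{(i)$\Rightarrow$(ii).}
Let $u_t=\int_0^tk(t,s)\,dy_s$ be stabilizing. Since $u$ is a control, the necessity argument above shows that~\eqref{eq:riccati} has a positive solution.

Fix $T>1$. For each parameter path, solve backward from $T$ the linear Volterra system
\begin{equation}\label{eq:adjoint}
 -\dot R_s=R_sA(\theta_s)+Z_sC(\theta_s),\qquad R_T=I_n,\qquad
 Z_s=\int_s^TR_tB(\theta_t)k(t,s)\,dt.
\end{equation}
Picard iteration gives a unique solution, bounded uniformly in the path. Because $k$ is deterministic, $(R_s,Z_s)$ depends only on $\theta_{[s,T]}$.

Condition on the whole path of $\theta$. Then $R,Z$ are deterministic, and $W,V$ remain independent Brownian motions. The stochastic Fubini theorem gives $\int_0^TR_tBu_t\,dt=\int_0^TZ_s\,dy_s$. Integration by parts in $R_sx_s$ therefore yields
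\[
 x_T=R_0\xi+\int_0^TR_sD\,dW_s+\int_0^TZ_s\,dV_s.
\]
By the It\^o isometry, and by~\eqref{eq:harnack} at time $1$,
\[
 \E_{\xi,\vartheta}|x_T|^2\ge\frac{\min\{1,\lambda_{\min}(\Sigma)\}}H\,
 \E_\pi\int_1^T(\|R_s\|_F^2+\|Z_s\|_F^2)\,ds.
\]
By~\eqref{eq:adjoint}, the columns of $R_{T-t}^\top$ are noise-free trajectories of the dual system, started at the coordinate vectors. Their inputs, the columns of $Z_{T-t}^\top$, are progressive for the reversed process. The last expectation is thus at least $\int\tr\Pi^*_{T-1}\,d\pi$, where $\Pi^*$ is the dual cost matrix with $G=0$ and $\beta=r=1$. This quantity is consequently bounded in $T$, and Lemma~\ref{lem:riccati} solves~\eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

\begin{proof}
\textit{Step 1. The two systems.}
Write $x=(q,v,d)\in\R^2\times\R^2\times\R$, take $D=I_5$, and let
\[
 J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.
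\]
There are six modes. Put $\sigma=1$ in modes $1,3$ and $\sigma=-1$ in modes $2,4$. In these four modes, define $w=v-\sigma Jq$. For constants $\alpha,\Gamma\ge1$, the drifts are
\[
\begin{array}{llll}
 \text{preparation, }i=1,2:&\dot q=v,&\dot v=u+(\sigma q_1+\eta q_2)b,&\dot d=-d;\\[2pt]
 \text{test, }i=3,4:&\dot q=-iq+\Gamma w,&\dot w=-iw,&\dot d=-id+iu_1;\\[2pt]
 \text{rotation, }i=5,6:&\dot q=-\alpha q+(-1)^iJq,&\dot v=-i\alpha v,&\dot d=-i\alpha d+iu_1.
\end{array}
\]
The jumps $1\to3$ and $2\to4$ have rate $1$. Each jump from a test mode to a rotation mode has rate $1/2$. The remaining transitions are as follows.

\emph{System I.} Here $\eta=0$, and the jumps $5\to1$, $6\to1$ and $1\to2$ have rate $1$.

\emph{System II.} Here $\Sset=(\{1,2\}\times[-200,200])\cup\{3,4,5,6\}$. From a rotation mode, the process jumps at rate $1$ to a uniformly distributed point $(i,\eta)$ of the two intervals. There $\eta$ moves as a standard reflected Brownian motion. There is no jump $1\to2$.

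In both systems the three phases follow one another cyclically, with independent exponential durations of mean one. System I is an irreducible chain. In System II, $p_1$ has a density bounded above and away from zero with respect to Lebesgue plus counting measure. So A2 holds for both. The matrix $B$ distinguishes modes $3,\dots,6$ from one another and from preparation. During preparation, $B$ and $AB$ are constant, and the $v$-block of $A^2B$ is $b\,(\sigma,\eta)$. Thus $(B,AB,A^2B)$ is injective.

The input affects $(q,v)$ only during preparation. There it must make $w$ small before the test amplifies it, and this requires knowledge of $\sigma$.

\medskip\noindent\textit{Step 2. Solvability of the Riccati equation.}
Omit the noise. During preparation use $u=\sigma Jv-\Gamma^2w-(\sigma q_1+\eta q_2)b$, which gives $\dot w=-\Gamma^2w$ and $\dot q=\sigma Jq+w$. Otherwise use $u=0$.

Suppose preparation starts with $|x|=1$. Before a possible jump $1\to2$ we have $|w|\le2$ and $|q|\le3$. After it, $|w|\le8$ and $|q|\le11$. Hence $\int|w|^2dt\le34\Gamma^{-2}$ over the phase. Since the exit rate is one, $\E|w|^2\le34\Gamma^{-2}$ at its end. Throughout the test, $|q|$ is bounded by the entry value of $|q|+\Gamma|w|$, while $|w|$ and $|d|$ decrease. So $\E|x|^2\le c_0$ at the end of the test, with $c_0\ge1$ independent of $\alpha$ and $\Gamma$. Rotation multiplies the second moment by at most $(1+2\alpha)^{-1}$.

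Fix $\alpha=c_0$. Each full cycle then at least halves the second moment. Within a full or partial cycle, $|x|+|u|$ is at most a deterministic multiple of the starting value of $|x|$. Therefore $\E\int_0^\infty(|x|^2+|u|^2)dt\le c|\xi|^2$ from every initial pair. By Lemma~\ref{lem:riccati}, for every $\Gamma\ge1$, equation~\eqref{eq:riccati} has a positive solution and the system is non-adaptively stabilizable.

\medskip\noindent\textit{Step 3. A criterion for instability.}
This step applies with or without noise. Let $r_k$ be the $k$th entrance time to rotation, and let $r_k'$ be the end of the next preparation. Let $\mathcal H_k$ be the history up to $r_k$, excluding the choice between modes $5$ and $6$. Suppose that, for every feedback in some class,
\begin{equation}\label{eq:criterion}
 \E\big[e^{-(r_k'-r_k)}|w(r_k')|^2\,\big|\,\mathcal H_k\big]\ge c_1\big(|q(r_k)|^2-c_2\big),
\end{equation}
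where $c_1>0$ and $c_2\ge0$ depend neither on $\Gamma$ nor on the feedback. We show that no feedback in the class keeps the second moment bounded if $\Gamma^2\ge2000/c_1$.

A test in mode $i$ of duration $s$ sends $(q,w)$ to the position $e^{-is}(q+\Gamma sw)$ plus centered noise. The variance formula for an exponential distribution gives
\[
 \int_0^\infty e^{-2s}e^{-2is}|q+\Gamma sw|^2ds\ge\frac{\Gamma^2|w|^2}{(2+2i)^3}\ge\frac{\Gamma^2|w|^2}{1000}.
\]
Thus $m_k=\E[e^{-r_k}|q(r_k)|^2]$ satisfies $m_{k+1}\ge2(m_k-c_2)$. Starting in mode $3$ with $|w|$ large gives $m_1>2c_2$, and so $m_k\to\infty$. On the other hand, tests end at rate one, so
\[
 \sum_km_k=\E\int_0^\infty e^{-t}|q(t)|^2\ind_{\{\theta_t\in\{3,4\}\}}\,dt\le\sup_t\E|x_t|^2.
\]
The supremum is therefore infinite.

\medskip\noindent\textit{Step 4. Linear feedback fails for System I.}
Under a linear feedback, the difference of two solutions solves the noise-free closed loop. A stabilizing linear feedback would thus keep the noise-free second moments bounded. It suffices to prove~\eqref{eq:criterion} without noise.

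Condition on $\mathcal H_k$ and on the duration $s$ of the rotation. Two equally likely histories remain, through mode $5$ and through mode $6$. Shift time so that preparation begins at $0$. For either history, let $x(t)$, $0\le t\le1$, be the continuation that stays in mode $1$. Let $x^\tau(t)$ be the continuation that switches to mode $2$ at time $\tau$ and stays there.

The difference $x^\tau-x$ vanishes up to $\tau$. Afterward it solves the closed-loop equation of mode $2$, with forcing $-2q_1(t)b$ in the $v$-equation. Variation of constants for this Volterra equation gives
\begin{equation}\label{eq:variation}
 x^\tau(t)-x(t)=\int_\tau^t\Xi(t,r)\,q_1(r)\,dr,\qquad\tau\le t.
\end{equation}
Here $\Xi(\cdot,r)$ is the closed-loop response in mode $2$, from zero history, to a jump $-2b$ of $v$ at time $r$. It is bounded, does not depend on $\tau$, and is \emph{the same for both histories}.

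Place the two histories side by side as the columns of $2\times2$ matrices $\bq,\bv$ and $\bq^\tau,\bv^\tau$. Subscripts will denote rows. Put $\bw=\bv-J\bq$, $\bw^\tau=\bv^\tau+J\bq^\tau$, and
\[
 \mathcal I=\int_0^1\|\bw(t)\|_F^2\,dt+\int_0^1\!\!\int_0^t\|\bw^\tau(t)\|_F^2\,d\tau\,dt.
\]
By~\eqref{eq:variation}, there is a bounded scalar kernel $g$ with
\[
 \bw^\tau_1(t)=\bw_1(t)+2\bq_2(t)+\int_\tau^tg(t,r)\,\bq_1(r)\,dr.
\]
Hence $\bq_1(\tau)\wedge\partial_\tau\bw_1^\tau(t)=0$ for almost every $\tau$. Integrate $\partial_\tau[\tau\,\bq_1(\tau)\wedge\bw_1^\tau(t)]$ over $0\le\tau\le t\le1$. We obtain an identity from which the controller has disappeared:
\begin{equation}\label{eq:area}
 \int_0^1t\,\big[2\det\bq(t)+\bq_1(t)\wedge\bw_1(t)\big]dt
 =\int_0^1\!\!\int_0^t\big(\bq_1(\tau)+\tau\bv_1(\tau)\big)\wedge\bw_1^\tau(t)\,d\tau\,dt.
\end{equation}

We may assume $q(r_k)\ne0$. The columns of $\bq(0)$ are $e^{-\alpha s}e^{\mp Js}q(r_k)$. Rescale all trajectories so that these columns have unit length; then $|\det\bq(0)|=|\sin2s|$. Suppose $\mathcal I\le1$. Since $\dot\bq=J\bq+\bw$, we have $\|\bq(t)-e^{Jt}\bq(0)\|_F\le\sqrt{\mathcal I}$. It follows that $\bq$ is bounded, $\bv$ is bounded in $L^2$, and $\det\bq(t)=\det\bq(0)+O(\sqrt{\mathcal I})$, all with absolute constants. The Cauchy--Schwarz inequality in~\eqref{eq:area} gives $|\sin2s|\le c\sqrt{\mathcal I}$. Undoing the scaling, we find an absolute $c>0$ such that
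\[
 \mathcal I\ge c\,e^{-2\alpha s}|q(r_k)|^2,\qquad\tfrac12\le s\le1.
\]

Preparation ends from mode $1$ at time $t$ with density $e^{-2t}$. It switches at $\tau$ and ends at $t$ with density $e^{-t-\tau}$. Given $\mathcal H_k$ and $s$, the expectation in~\eqref{eq:criterion} is therefore at least $\frac12e^{-s-3}\mathcal I$. Averaging over $s$ proves~\eqref{eq:criterion} with $c_2=0$.

\medskip\noindent\textit{Step 5. Adaptive feedback succeeds for System I.}
We use~\cite[Theorem~3.1]{Guo2026}. For an irreducible finite chain satisfying A1, it shows that a positive solution of~\eqref{eq:riccati} implies adaptive stabilizability under the following condition: for some common gain $L_0$, with $F_i=A_i-B_iL_0$, the pair $(F_i-F_j,F_i)$ is observable whenever $i\ne j$.

Take $-L_0x=(q_2,d)^\top$. The unobservable subspace of such a pair is $F_i$-invariant, and $F_i=F_j$ on it. So it is trivial if the two spectra are disjoint. The eigenvalues of $F_1$ and $F_2$ have modulus at most one. For $i=3,4$ the spectrum is $\{-i\}$, and for $i=5,6$ it is $\{-\alpha\pm\sqrt{-1},-i\alpha\}$. Only the pairs $\{5,6\}$ and $\{1,2\}$ remain.

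The matrix $F_5-F_6$ is block triangular with invertible diagonal blocks $-2J$, $\alpha I_2$ and $\alpha$. In modes $1$ and $2$, an unobservable trajectory has $q_1\equiv0$. The equations $\ddot q_1=\sigma q_1+q_2$ and $\ddot q_2=d$ then force $x\equiv0$. Together with Steps~2--4, this proves (a).

\medskip\noindent\textit{Step 6. Adaptive feedback fails for System II.}
Fix an admissible adaptive feedback. Condition on the history before a preparation begins, and on the event that this preparation lasts longer than one time unit. Shift time so that it begins at $0$. On $[0,1]$, the input is now a fixed progressive functional of $x$, and $\sigma$ is a fair sign. Realize $\eta$ as $\chi(\zeta)$, where $\zeta$ is a Brownian motion started uniformly on $[-200,200]$ and $\chi$ folds the line onto that interval. The variables $\sigma,\zeta,W$ are independent. Write $\Prob_\pm$ for the law given $\sigma=\pm1$.

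We claim that there is an absolute $c_3>0$ such that
\begin{equation}\label{eq:claim}
 \E\int_0^1|w|^2dt\ge c_3\rho^2
\end{equation}
whenever $\rho=|q(0)|\ge400$ and $q(0)$ is within angle $1/4$ of the $q_2$-axis. Put $\bar q(t)=q(0)+\int_0^tv\,ds$, and define a set of state paths by
\[
 \mathcal E=\Big\{\|v-Jq\|_{L^2(0,1)}\le\rho/100,\ \ \sup_{[0,1]}|q-\bar q|\le4\Big\}.
\]
If the first inequality fails with $\Prob_+$-probability above $1/8$, then~\eqref{eq:claim} holds. Otherwise $\Prob_+(\mathcal E)\ge3/4$, by Doob's inequality for the planar Brownian motion $q-\bar q$.

On $\mathcal E$, variation of constants gives $|\bar q(t)-e^{Jt}q(0)|\le4+\rho/100\le\rho/50$. Since $\cos(5/4)>0.3$, on $\mathcal E$ we have
\begin{equation}\label{eq:good}
 \bar q(t)/\rho\in\mathcal K=\{z:|z|\le2,\ |z_2|\ge\tfrac14\},\qquad
 \|v\|_{L^2}\le2\rho,\qquad\|v+Jq\|_{L^2}\ge\rho.
\end{equation}
When $\sigma=-1$, the error is $w=v+Jq$. It therefore suffices to bound $\Prob_-(\mathcal E)$ from below. We do so by absorbing the change of sign into a shift of $\zeta$.

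Fix a smooth, compactly supported $\varphi$ equal to $2z_1/z_2$ on $\mathcal K$, and put $\psi_t=\varphi(\bar q(t)/\rho)$. This is an absolutely continuous causal functional of $x$, with $|\psi_0|\le16$. On $\mathcal E$, we have $|\psi|\le16$ and $\|\dot\psi\|_{L^2}\le2\sup|\nabla\varphi|$. For $|z|\le184$, compare
\[
 X^0=(x,\zeta+\psi)\ \text{ given }\sigma=1,\ \zeta_0=z,
 \qquad X^1=(x,\zeta)\ \text{ given }\sigma=-1,\ \zeta_0=z+\psi_0.
\]
They have the same initial point and identity diffusion matrix. For almost every $z$, their drifts have finite energy almost surely. Let
\[
 \mathcal A=\{(x,\omega):x\in\mathcal E,\ \sup|\omega-\psi(x)|\le184\}.
\]
On $\mathcal A$, both $\omega$ and $\omega-\psi$ remain where $\chi$ is the identity. The input is the same functional of $x$ in both equations, so the two drifts differ in only two coordinates. In the last coordinate the difference is $\dot\psi$. In the $v_1$-coordinate, since $\psi\bar q_2=2\bar q_1$, it is
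\[
 [q_1+(\omega-\psi)q_2]-[-q_1+\omega q_2]=2(q_1-\bar q_1)-\psi\,(q_2-\bar q_2),
\]
which is at most $72$ in absolute value. Lemma~\ref{lem:girsanov} applies with an absolute constant $M$ and gives
\[
 \Prob_-(\mathcal E\mid\zeta_0=z+\psi_0)\ge e^{-M}\,\Prob_+(\mathcal E,\ \sup|\zeta|\le184\mid\zeta_0=z)^2.
\]
We have $\Prob(|\zeta_0|\le160)=4/5$, so Doob's inequality gives $\Prob(\sup|\zeta|\le184)\ge3/4$. The event on the right thus has $\Prob_+$-probability at least $1/2$. Integrating in $z$ and using Jensen's inequality, we get $\Prob_-(\mathcal E)\ge e^{-M}/4$. This proves~\eqref{eq:claim}.

It remains to deduce~\eqref{eq:criterion}. Remove the conditioning on the duration $\ell$ of preparation. Since the exit rate is one, under the hypotheses of~\eqref{eq:claim},
\[
 \E[e^{-\ell}|w(\ell)|^2]=\E\int_0^\ell e^{-t}|w|^2dt\ge e^{-2}c_3\rho^2.
\]
The preceding rotation, of duration $s$, ends at $e^{-\alpha s}e^{\pm Js}q(r_k)$ plus a centered Gaussian vector with second moment at most one. For a set of $s\in[0,4]$ of measure at least $1/4$, the first vector is within angle $1/8$ of the $q_2$-axis. The Gaussian vector has norm at most $2$ with probability at least $3/4$. If $|q(r_k)|$ exceeds a constant depending only on $\alpha$, the hypotheses of~\eqref{eq:claim} then hold, with $\rho\ge\frac12e^{-4\alpha}|q(r_k)|$. This gives~\eqref{eq:criterion} with constants depending only on $\alpha$. Steps~2 and~3 prove (b).
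\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under A1--A3, a single Riccati equation decides state-feedback stabilizability, whether the parameter is observed or hidden and whether the controller is linear or not. With A4, two Riccati equations decide linear output-feedback stabilizability. Identification through $A^2B$ does not suffice: it can be beyond all linear controllers when the parameter jumps, and beyond all adaptive controllers when it also diffuses.

These are statements about capability. The probing inputs may be large, and we give no quantitative bound on the constant in~\eqref{eq:bound}. Noncompact parameter spaces and a criterion for nonlinear output feedback are not treated here.

\appendix
\makeatletter
\renewcommand{\@seccntformat}[1]{Appendix~\csname the#1\endcsname\quad}
\makeatother

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}
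Part (a) is immediate. For the other parts, recall that the covariation of two continuous semimartingales is almost surely a function of their paths. If it has a continuous derivative, that derivative is also determined.

In case (c), let $s_j^2>0$ be the variance rate of $B_{j1}$. By independence and the product rule,
\[
 \langle(AB)_{i1},B_{j1}\rangle_t=s_j^2\int_0^tA_{ij}(\theta_s)\,ds.
\]
So the history of $(B,AB)$ determines every entry of $A$.

Case (b) adapts the generic observability argument of Aeyels~\cite{Aeyels1981} and Takens~\cite{Takens1981}, with covariation in place of differentiation in time. Let $(f,g)$ be the two entries and let $d=\dim\Sset$. For smooth $\phi$,
\[
 \langle f(\theta),\phi(\theta)\rangle_t=\int_0^t(X_f\phi)(\theta_s)\,ds,
\]
where $X_f$ is the gradient of $f$ for the metric defined by the diffusion matrix. By induction, the history of $(f,g)$ determines that of
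\[
 \Theta=(g,X_fg,\dots,X_f^{2d}g).
\]

Consider pairs of $2d$-jets of maps $(f,g)$ at two distinct points, with $df\ne0$ at both. Equality of the two values of $\Theta$ imposes $2d+1$ equations. They are affine in the jet of $g$ at the first point. Their linear parts are independent, because $X_f^k$ has order exactly $k$ there. They therefore define a submanifold of codimension $2d+1$.

By the multijet transversality theorem~\cite[Chapter~II, Theorem~4.13]{GG1973}, the maps whose two-point jet extension is transverse to a given submanifold form a residual set. Pairs of points form a manifold of dimension $2d$, so here transversality means that the submanifold is missed. Thus, for a residual set of $(f,g)$, the map $\Theta$ is injective off the critical set of $f$. We may also require $f$ to be a Morse function, so that this set is finite and $\pi$-null. A continuous injection on its complement has a Borel inverse, which proves A3.
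\end{proof}

\section{Proofs of Lemmas~\ref{lem:lq} and~\ref{lem:riccati}}\label{app:lq}

\begin{proof}[Proof of Lemma~\ref{lem:lq}]
The map $\mathcal R$ is Lipschitz on bounded sets of continuous symmetric matrix functions. Hence~\eqref{eq:mild} has a unique local solution, which continues as long as it stays bounded. For $T$ in its interval of existence, the Markov property gives
\[
 M_t:=\Pi_{T-t}(\theta_t)+\int_0^t\mathcal R(\Pi_{T-s})(\theta_s)\,ds
 =\E\Big[G(\theta_T)+\int_0^T\mathcal R(\Pi_{T-s})(\theta_s)\,ds\Bigm|\mathcal G_t\Big].
\]
This bounded c\`adl\`ag martingale is a functional of $\theta$, so its covariation with $W$ vanishes. Apply It\^o's formula to $x_t^\top\Pi_{T-t}(\theta_t)x_t$. The drift is
\[
 r|u_t+r^{-1}B^\top\Pi_{T-t}x_t|^2-r|u_t|^2-\beta|x_t|^2+\tr(\Sigma\Pi_{T-t}).
\]
The local martingale part is dominated by $c(1+\sup_{t\le T}|x_t|^2+\int_0^T|u_t|^2dt)$, which is integrable by the Gronwall and Doob inequalities. Taking expectations proves~\eqref{eq:square}.

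For $D=0$, the feedback $u=-r^{-1}B^\top\Pi_{T-t}x$ shows that $\Pi_T\succeq0$. The input $u=0$ shows that $\|\Pi_T\|\le e^{2aT}(\max\|G\|+\beta T)$. The solution is therefore global.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:riccati}]
A positive solution $P$ is a constant-in-time solution of~\eqref{eq:mild} with $G=P$. Comparing costs gives $\Pi_T\preceq P$, so (a) implies (b). For $u=-B^\top Px$, identity~\eqref{eq:square} shows that $f(t)=\E[x_t^\top P(\theta_t)x_t]$ satisfies $f'\le-\gamma f+\max\tr(\Sigma P)$, where $\gamma=1/\max\|P\|$. Since $P$ is uniformly positive definite, this feedback is stabilizing. Taking $D=0$ gives the bound on $\Phi$.

Clearly (b) implies (c). Conversely, using $u=0$ for one time unit and then~\eqref{eq:harnack}, we get $\|\Pi_{T+1}(\vartheta)\|\le e^{2a}(1+H\int\tr\Pi_T\,d\pi)$.

Finally, suppose $\Pi_T\preceq c_*I_n$ for all $T$. Along the optimal noise-free trajectory for horizon $T$, some $t\le T$ has $\E|x_t|^2\le c_*|\xi|^2/T$. For $T'>T$, follow this trajectory until $t$ and then act optimally. This gives
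\[
 0\preceq\Pi_{T'}-\Pi_T\preceq(c_*^2/T)I_n.
\]
Thus $\Pi_T$ converges uniformly to a continuous $P\succeq\Pi_1\succ0$. Restarting~\eqref{eq:mild} at $T$ and letting $T\to\infty$ yields $P=\mathcal T_tP+\int_0^t\mathcal T_s\mathcal R(P)\,ds$. Divide by $t$ and let $t\downarrow0$. Then $P$ lies in the domain of $\mathcal L$ and $\mathcal LP=-\mathcal R(P)$, which is (a).
\end{proof}

\section{Proof of Lemma~\ref{lem:girsanov}}\label{app:girsanov}

\begin{proof}
Apply Girsanov's theorem up to the time when $\int|b^i|^2dt$ reaches a given level, and let the level increase; see~\cite[Chapter~7]{LiptserShiryayev1977}. The law of $X^i$ has density $\exp(\int b^i\,dX-\frac12\int|b^i|^2dt)$ with respect to Wiener measure on $\{\int_0^1|b^i|^2dt<\infty\}$, and it has no mass elsewhere. These two sets have the same intersection with $\mathcal A$.

Let $\delta=b^1-b^0$, set to zero once its energy exceeds $M$. On $\mathcal A$, the density of the law of $X^1$ with respect to that of $X^0$ is
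\[
 Z=\exp\Big(\int_0^1\delta\,dW^0-\tfrac12\int_0^1|\delta|^2dt\Big).
\]
Since $Z^{-1}\le e^M\exp(-\int\delta\,dW^0-\frac12\int|\delta|^2dt)$, we have $\E Z^{-1}\le e^M$. The Cauchy--Schwarz inequality gives
\[
 \Prob(X^0\in\mathcal A)^2\le\E[Z\ind_{\{X^0\in\mathcal A\}}]\,\E Z^{-1}\le e^M\,\Prob(X^1\in\mathcal A).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Guo2020}
L.~Guo, ``Feedback and uncertainty: Some basic problems and results,'' \emph{Annual Reviews in Control}, vol.~49, pp.~27--36, 2020.

\bibitem{MeynCaines1987}
S.~P. Meyn and P.~E. Caines, ``A new approach to stochastic adaptive control,'' \emph{IEEE Transactions on Automatic Control}, vol.~32, no.~3, pp.~220--226, 1987.

\bibitem{FangLoparo2002}
Y.~Fang and K.~A. Loparo, ``Stabilization of continuous-time jump linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~47, no.~10, pp.~1590--1603, 2002.

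\bibitem{CostaFragosoTodorov2013}
O.~L.~V. Costa, M.~D. Fragoso, and M.~G. Todorov, \emph{Continuous-Time Markov Jump Linear Systems}. Berlin: Springer, 2013.

\bibitem{deFarias2000}
D.~P. de Farias, J.~C. Geromel, J.~B.~R. do Val, and O.~L.~V. Costa, ``Output feedback control of Markov jump linear systems in continuous-time,'' \emph{IEEE Transactions on Automatic Control}, vol.~45, no.~5, pp.~944--949, 2000.

\bibitem{GuatteriTessitore2008}
G.~Guatteri and G.~Tessitore, ``Backward stochastic Riccati equations and infinite horizon L-Q optimal control with infinite dimensional state space and random coefficients,'' \emph{Applied Mathematics and Optimization}, vol.~57, pp.~207--235, 2008.

\bibitem{CainesZhang1995}
P.~E. Caines and J.-F. Zhang, ``On the adaptive control of jump parameter systems via nonlinear filtering,'' \emph{SIAM Journal on Control and Optimization}, vol.~33, no.~6, pp.~1758--1777, 1995.

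\bibitem{BercuDufourYin2009}
B.~Bercu, F.~Dufour, and G.~G. Yin, ``Almost sure stabilization for feedback controls of regime-switching linear systems with a hidden Markov chain,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~9, pp.~2114--2125, 2009.

\bibitem{XueGuo2001}
F.~Xue and L.~Guo, ``Necessary and sufficient conditions for adaptive stabilizability of jump linear systems,'' \emph{Communications in Information and Systems}, vol.~1, no.~2, pp.~205--224, 2001.

\bibitem{Guo2026}
Z.~Guo, ``Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems,'' arXiv:2610.34197, 2026.

\bibitem{doVal2002}
J.~B.~R. do Val, J.~C. Geromel, and A.~P.~C. Gon\c{c}alves, ``The $H_2$-control for jump linear systems: Cluster observations of the Markov state,'' \emph{Automatica}, vol.~38, no.~2, pp.~343--349, 2002.

\bibitem{Vargas2013}
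A.~N. Vargas, E.~F. Costa, and J.~B.~R. do Val, ``On the control of Markov jump linear systems with no mode observation: Application to a DC motor device,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~23, no.~10, pp.~1136--1150, 2013.

\bibitem{Dolgov2016}
M.~Dolgov, C.~Chlebek, and U.~D. Hanebeck, ``Dynamic compensation of Markov jump linear systems without mode observation,'' in \emph{Proceedings of the European Control Conference}, 2016.

\bibitem{Miller2003}
D.~E. Miller, ``A new approach to model reference adaptive control,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, no.~5, pp.~743--757, 2003.

\bibitem{Miller2006}
D.~E. Miller, ``Near optimal LQR performance for a compact set of plants,'' \emph{IEEE Transactions on Automatic Control}, vol.~51, no.~9, pp.~1423--1439, 2006.

\bibitem{Simard2019}
J.~D. Simard, C.~Nielsen, and D.~E. Miller, ``Periodic adaptive stabilization of rapidly time-varying linear systems,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~31, 2019. doi: 10.1007/s00498-019-0236-6.

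\bibitem{BlanchiniMegretski1999}
F.~Blanchini and A.~Megretski, ``Robust state feedback control of LTV systems: Nonlinear is better than linear,'' \emph{IEEE Transactions on Automatic Control}, vol.~44, no.~4, pp.~802--807, 1999.

\bibitem{Aeyels1981}
D.~Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~19, no.~5, pp.~595--603, 1981.

\bibitem{Takens1981}
F.~Takens, ``Detecting strange attractors in turbulence,'' in \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Mathematics, vol.~898. Berlin: Springer, 1981, pp.~366--381.

\bibitem{GG1973}
M.~Golubitsky and V.~Guillemin, \emph{Stable Mappings and Their Singularities}. New York: Springer, 1973.

\bibitem{LiptserShiryayev1977}
R.~S. Liptser and A.~N. Shiryayev, \emph{Statistics of Random Processes I: General Theory}. New York: Springer, 1977.

\end{thebibliography}
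\end{document}
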